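# The Exponent 1/4 for Matrix Interdiction Is Optimal Unless Densest $k$-Subgraph Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

In matrix interdiction, $k$ of the $n$ columns of a nonnegative matrix are deleted so as to minimize the sum of the row maxima. The problem models the protection of border checkpoints and can be approximated within $O(n^{1/4+\varepsilon})$. A matching lower bound was known under an average-case conjecture about random hypergraphs. We give a worst-case reduction that preserves the exponent. If matrix interdiction has a polynomial-time $O(n^{1/4-\varepsilon})$-approximation for some $\varepsilon>0$, then Densest $k$-Subgraph on $N$-vertex graphs has a randomized polynomial-time $O(N^{1/4-\sigma})$-approximation for some $\sigma>0$. It suffices that the first algorithm works on 0/1 matrices with $r(\varepsilon)$ ones per column. Hence, unless the exponent known for Densest $k$-Subgraph since 2010 can be lowered, the approximation exponent of matrix interdiction, and of Minimum $k$-Union, is exactly $1/4$.

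## 1 Introduction

This paper concerns the best approximation ratio for *matrix interdiction*, a problem introduced by Kasiviswanathan and Pan [11]. Given an $m\times n$ matrix and a budget $k$, one deletes $k$ columns and pays the largest remaining entry of every row. They proved the problem NP-hard and gave a greedy $(n-k)$-approximation, whose analysis requires nonnegative entries. We show that for nonnegative matrices the best polynomial-time ratio has exponent exactly $1/4$, provided that the worst-case exponent $1/4$ for Densest $k$-Subgraph (D$k$S) cannot be improved by a randomized algorithm. The lower bound is the new part. The upper bound follows from known work.

The problem comes from stochastic network interdiction, where radiation detectors are placed at border crossings to reduce a smuggler's chance of success [13]. Its 0/1 case is Minimum $k$-Union. For that problem Chlamtáč et al. [7] obtained the ratio $O(\sqrt n)$, and Chlamtáč, Dinitz and Makarychev [8] obtained $O(n^{1/4+\varepsilon})$. The latter authors showed that their exponent is optimal under a Dense versus Random conjecture for hypergraphs of every constant uniformity. Applebaum [2] had earlier derived polynomial hardness for the related maximization problem from a cryptographic assumption.

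The exponent $1/4$ also governs D$k$S, where the best known polynomial-time ratio is the $O(N^{1/4+\varepsilon})$ of Bhaskara et al. [5]. Sum-of-squares lower bounds support its optimality [10]. D$k$S is a standard source of conditional hardness, for example for flow interdiction [6]. For its own hardness, see [12] and the recent preprint [14].

The known reduction from D$k$S to matrix interdiction does not connect the two exponents. It uses the incidence matrix of the graph and turns a ratio $f$ into $O(f^2)$ [7, Theorem 2.7]. That matrix has a column for every edge, so $f=n^{1/4}$ gives nothing useful. To our knowledge, ours is the first lower bound with exponent $1/4$ from a worst-case assumption. It also replaces the hypergraph conjecture of [8] by the planted problem for ordinary graphs posed in [5].

The proof treats a hard D$k$S instance as an approximate projective plane with a hidden subplane. After guessing a constant number of vertices, we compute with the coordinates of this plane through a graph version of Hall's ternary operation [9]. The columns of our matrix are the executions of a fixed circuit of such operations. The subplane supplies a cheap solution. Conversely, any reasonably cheap solution exposes a dense subgraph at one of the gates.

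The second half borrows from randomness extraction. It uses the ternary recursion of Barak, Impagliazzo and Wigderson [3], the sum-product and point–line condensers of [4, 16], and repeated extraction as in [15]. Those works start from a fixed algebraic structure that is known to expand. Here the structure is an arbitrary input graph, and the construction must preserve its unknown dense subgraph. Guessing pendant vertices is an idea of [5].

Section 2 defines the problems. Section 3 gives the reduction for a class of graphs that we call critical. Section 4 passes to arbitrary graphs and proves the inapproximability result. Section 5 records the matching algorithm.

## 2 Matrix Interdiction

For an $m\times n$ matrix $M$ and a nonempty set $J$ of columns, write
$$val(M|_J)=\sum_{i=1}^m\max_{j\in J}M_{i,j}.$$

**Definition 1 (Matrix Interdiction Problem).** *Given a nonnegative rational matrix $M$ and an integer $0\le k<n$, find a set $J$ of $n-k$ columns minimizing $val(M|_J)$.*

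For a 0/1 matrix, regard each column as a set of rows. Then $val(M|_J)$ is the size of the union of the retained sets, and the problem is Minimum $k$-Union.

**Bipartite Network Interdiction Problem.** Border interdiction is a special case of Definition 1 [11]. Conversely, every 0/1 matrix describes a border instance. Take one equally likely source for each row, one crossing for each column, and a single destination. Give the route from source $i$ through crossing $j$ reliability $M_{i,j}$. If $J$ is the set of unprotected crossings, the evasion probability is $val(M|_J)/m$. Our lower bound therefore also applies to the border problem.

For vertex sets in a graph, $e(U)$ is the number of edges spanned by $U$, and $e(S,T)$ is the number of adjacent ordered pairs in $S\times T$. We write $\Gamma(\cdot)$ for neighborhoods and put $\operatorname{codeg}(u,v)=|\Gamma(u)\cap\Gamma(v)|$, also when $u=v$. Since $k$ denotes the interdiction budget, we use $K$ for the size of a subgraph.

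**Definition 2 (D$k$S Problem).** *Given a graph on $N$ vertices and an integer $2\le K\le N$, find a set $U$ of $K$ vertices maximizing $e(U)$.*

Throughout, $\mathcal A$ denotes a hypothetical polynomial-time $O(n^{1/4-\varepsilon})$-approximation algorithm for matrix interdiction, where $0<\varepsilon<1/4$. We treat $\mathcal A$ as deterministic. A randomized algorithm can be repeated and its best answer kept, in which case our algorithms become randomized too.

## 3 Reduction from Critical Graphs

In this section we use $\mathcal A$ to find dense subgraphs in the following graphs.

**Definition 3 (Critical Graph).** *Put $D=N^{1/2+3\delta}$ and $d=\lceil N^{1/4-2\delta}\rceil$. A graph $G$ on $N$ vertices is $\delta$-critical if it has a nonempty subgraph $H$, on $h$ vertices, such that:*

- *(C1) $G$ has maximum degree at most $D$.*
- *(C2) $h\le N^{1/2+\delta}$, and $H$ has minimum degree at least $d$ and at most $dh$ edges.*
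- *(C3) For every $u\in V(H)$ and $N^{11\delta}\le\Delta\le N^{1/4}$, a two-step random walk in $H$ from $u$ ends at a vertex $v$ with $\operatorname{codeg}_G(u,v)>\Delta$ with probability at most $N^{10\delta}/\Delta$.*

The subgraph $H$ is not given to the algorithm. The model example is the incidence graph of a projective plane of order about $\sqrt N$ with a subplane of order about $N^{1/4}$.

Fix $\varepsilon$ and a further constant $0<\gamma<1$. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\gamma$. We take $\delta>0$ rational and sufficiently small in terms of these, and then $N$ sufficiently large. In particular, constant and polylogarithmic factors are absorbed by $N^\delta$.

**The circuit.** Let $L=\lceil4/\gamma\rceil$ and $t=\lceil4\cdot3^L/\varepsilon\rceil$. Start with a set $\Sigma_0$ of $2t$ *terminals*. For $j=1,\dots,L$ and every ordered triple $(x,y,z)$ of distinct terminals in $\Sigma_{j-1}$, create a new terminal $w$ and a *gate* $(x,y,z;w)$. Let $\Sigma_j$ consist of $\Sigma_{j-1}$ and these new terminals. Put $\Sigma=\Sigma_L$ and let $R$ be the number of gates, so that $|\Sigma|=2t+R$.

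We turn the circuit into a graph $F$ of constant size. Its vertices include the terminals. For each gate $(x,y,z;w)$, add two adjacent *hubs* $a,b$ and four paths with new internal vertices:

- paths of four edges from $a$ to $x$ and from $a$ to $y$;
- paths of five edges from $b$ to $z$ and from $b$ to $w$.

Finally, attach a pendant vertex, called its *anchor*, to every vertex that is not a hub. Each gate has 14 internal path vertices, so there are $|\Sigma|+14R$ anchors.

In the model example, the neighbors of an anchor serve as coordinates and the paths transport them. The hub $a$ is the point $(x,y)$, the hub $b$ is the line through it with slope $z$, and $w$ is the intercept of that line.

Say that $W\subseteq V(F)$ *forces* a vertex if that vertex can be reached from $W$ and the anchors by repeatedly adding a vertex with two neighbors already present. Thanks to the anchors, forcing travels along each path up to the hub. Hence, for every gate,
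$$\{x,y\}\text{ forces }a,\qquad \{z,w\}\text{ forces }b,\qquad \{a,b\}\text{ forces }x,y,z,\qquad \{x,y,z\}\text{ forces }a,b,w. \tag{1}$$
It follows that $\Sigma_0$ forces all of $V(F)$.

**Reduction to Matrix Interdiction.** Put
$$\Delta=N^{(86R|\Sigma|+11)\delta},\qquad s=\big\lceil N^{t/2-(86R|\Sigma|+65R+4t+1)\delta}\big\rceil,\qquad r=\binom{|\Sigma|}{t}.$$
A homomorphism $\phi:F\to G$ is *light* if $\operatorname{codeg}_G(\phi(u),\phi(u'))\le\Delta$ whenever $u\ne u'$ have a common neighbor in $F$. An *anchoring* is a map from the anchors to $V(G)$.

Each anchoring defines a 0/1 matrix $M$. Its columns are the light homomorphisms extending the anchoring. Its rows are the pairs $(B,\psi)$, where $B\subseteq\Sigma$, $|B|=t$ and $\psi:B\to V(G)$. The entry is 1 exactly when $\phi|_B=\psi$. If $M$ has $n\ge s$ columns, we set $k=n-s$.

The matrix has polynomial size and exactly $r$ ones per column. For a set $X$ of columns,
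$$val(M|_X)=\sum_{B\subseteq\Sigma,\ |B|=t}\big|\{\phi|_B:\phi\in X\}\big|. \tag{2}$$
Each terminal of $\Sigma_0$ has at most $D$ possible images, and each step of forcing leaves at most $\Delta$ choices. Thus
$$n\le D^{2t}\Delta^{|V(F)|}=N^{t+O(\delta)}. \tag{3}$$

The first two lemmas show that some anchoring admits a cheap solution. Let $P$ be the transition matrix of the random walk on $H$, and let $\pi(v)=\deg_H(v)/(2|E(H)|)$. Define
$$A(u)=\{v\in V(H):P^2(u,v)\ge\pi(v)/4\}.$$
By reversibility, $v\in A(u)$ if and only if $u\in A(v)$.

**Lemma 1.** *Every $u\in V(H)$ satisfies $\deg_H(u)\le N^{1/4+15\delta}$ and $\pi(A(u))\ge N^{-17\delta}$.*

*Proof.* Let $\Delta_0=N^{11\delta}$, and let $Y$ be the set of $v\in V(H)$ with $\operatorname{codeg}_G(u,v)\le\Delta_0$. By (C3), $P^2(u,Y)\ge3/4$. For $v\in Y$ we have $P^2(u,v)\le\Delta_0/(d\deg_H(u))$. Summing over $Y$ gives $\deg_H(u)\le\frac43h\Delta_0/d$, which proves the first claim.

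The complement of $A(u)$ has $P^2(u,\cdot)$-measure at most $1/4$. So $P^2(u,Y\cap A(u))\ge1/2$, and $|A(u)|\ge d^2/(2\Delta_0)$. By (C2), $\pi(v)\ge1/(2h)$ for all $v$. Therefore $\pi(A(u))\ge d^2/(4h\Delta_0)\ge N^{-17\delta}$. □

**Lemma 2.** *For some anchoring, $M$ has a set $X^*$ of $s$ columns with $val(M|_{X^*})\le N^{t/4+O(\delta)}$.*

*Proof.* We construct a random homomorphism $F\to H$, show that it is light with reasonable probability, and then count.

On each of the four paths of a gate, call the neighbor of the terminal the *link* and the next vertex the *port*. The hubs, together with the parts of the paths up to the ports, form a tree with 11 edges. Root it at $a$. Two of its ports have depth 2 and two have depth 4.

Map all terminals and trees independently. A terminal or a root is mapped according to $\pi$. Every other tree vertex goes to a uniformly random $H$-neighbor of the image of its parent. Let $\mathcal E$ be the event that, on every path, the image of the port lies in $A(\phi(x))$, where $x$ is the terminal of that path.

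If $\mathcal E$ occurs, map each link to the middle vertex of a two-step walk conditioned on the images of its port and terminal. Then map each anchor to a uniformly random $H$-neighbor of the image of its vertex. These choices are conditionally independent, and they complete a homomorphism.

*The probability of $\mathcal E$.* Fix one tree and a set $U\subseteq V(H)$. For a port of depth $2j$, call its ancestor of depth $j$ its *midpoint*. The midpoint is *bad* if its image $v$ satisfies $P^j(v,U)<\pi(U)/8$. By reversibility,
$$\Pr[\phi(a)\in U\text{ and this midpoint is bad}]=\sum_{v\text{ bad}}\pi(v)P^j(v,U)\le\pi(U)/8.$$
So with probability at least $\pi(U)/2$, none of the four midpoints is bad. Given the midpoints, the ports are independent. All four ports therefore land in $U$ with probability at least $\pi(U)^5/2^{13}$.

Let $I(v,T)$ indicate that all four ports of a mapped tree $T$ lie in $A(v)$. By Lemma 1, $\mathbb E\,I(v,T)\ge N^{-86\delta}$ for $v\sim\pi$ independent of $T$. The event $\mathcal E$ occurs if $I=1$ for every pair of a terminal and a tree. Two applications of Jensen's inequality give
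$$\Pr[\mathcal E]\ge\mathbb E_{v_1,\dots,v_{|\Sigma|}}\Big(\mathbb E_T\prod_iI(v_i,T)\Big)^R\ge\Big(\mathbb E_T\big(\mathbb E_vI(v,T)\big)^{|\Sigma|}\Big)^R\ge N^{-86R|\Sigma|\delta}. \tag{4}$$

*Lightness.* Fix a path $u\,v\,u'$ in $F$. Obtain $F'$ from $F$ by deleting all links outside this path, together with their anchors. At most two links remain. If two remain, they are adjacent to the same terminal and so belong to different gates. Thus $F'$ is a forest containing the path.

Suppose that a port, its link and its terminal are mapped to $v_1,v_2,v_3$. On $\mathcal E$, the conditional probability of the choice of $v_2$ is
$$\frac{P(v_1,v_2)P(v_2,v_3)}{P^2(v_1,v_3)}\le\frac{4P(v_1,v_2)P(v_2,v_3)}{\pi(v_3)}.$$
Consequently, for every $\psi:V(F')\to V(H)$,
$$\Pr[\mathcal E\text{ and }\phi|_{F'}=\psi]\le16\prod_{x\in V(F')}\pi(\psi(x))\prod_{xy\in E(F')}\frac{P(\psi(x),\psi(y))}{\pi(\psi(y))}.$$
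The edge factors are symmetric in $x$ and $y$. Since $F'$ is a forest, the product on the right is a probability distribution under which $u\,v\,u'$ maps to a stationary two-step walk.

By (C3), the probability that $\mathcal E$ occurs and this path violates lightness is at most $16N^{10\delta}/\Delta$. There are at most $|V(F)|^3$ paths. By (4) and the choice of $\Delta$, we obtain a light homomorphism with probability at least $p_0=\frac12N^{-86R|\Sigma|\delta}$.

*Counting.* We bound the probability of any one homomorphism. A terminal and its anchor contribute $1/(2|E(H)|)\le1/(dh)$. A tree contributes at most $1/(hd^{11})$, and the other 14 anchors of its gate contribute at most $d^{-14}$. Links contribute at most 1. Hence there are at least $p_0(dh)^{|\Sigma|}(hd^{25})^R$ light homomorphisms into $H$.

There are $h^{|\Sigma|+14R}$ anchorings into $V(H)$. One of them is shared by at least
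$$p_0\,d^{2t}(d^2/h)^{13R}\ge p_0N^{t/2-(4t+65R)\delta}$$
of these homomorphisms, and so by at least $s$ of them. Choose $s$ of them as $X^*$. They map each terminal into the $H$-neighborhood of the image of its anchor. Lemma 1 and (2) give $val(M|_{X^*})\le rN^{(1/4+15\delta)t}$. □

The next two lemmas analyze an arbitrary cheap solution. For a set of maps on $V(F)$ and $B\subseteq V(F)$, a *$B$-class* is an equivalence class under agreement on $B$. We first make the class sizes nearly uniform. This is a standard step; compare [1].

**Lemma 3.** *Given a nonempty set $X$ of columns, one can find in polynomial time $X'\subseteq X$ with $|X'|\ge|X|/\Lambda$ such that, for every $B\subseteq V(F)$, the sizes of any two $B$-classes of $X'$ are within a factor $\Lambda=(\log N)^{O(1)}$.*

*Proof.* Let $c=2^{|V(F)|}$. For each $\phi\in X$ and each $B$, round the size of the $B$-class of $\phi$ down to a power of two. At most $Q=(1+\log_2|X|)^c$ lists of rounded sizes occur. Keep the maps with the most frequent list $(a_B)_B$. There are at least $|X|/Q$ of them. They meet at most $|X|/a_B$ of the $B$-classes, and each such class has fewer than $2a_B$ members.

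As long as some $B$-class of the current set has fewer than $a_B/(2cQ)$ members, delete it. At most $|X|/(2Q)$ maps are deleted in total. The remaining set satisfies the claim with $\Lambda=4cQ$. □

Put $\rho_j=\varepsilon/4+j\gamma/4$ for $0\le j\le L$. Call $U\subseteq V(G)$ *rich* if, for some $\rho=\rho_j\le1-\varepsilon/4$,
$$|U|\le N^{\rho+\gamma}\qquad\text{and}\qquad e(U)\ge N^{3\rho/2-\gamma}. \tag{5}$$

**Lemma 4.** *Let $X$ be a set of $s$ columns with $val(M|_X)\le N^{t/2-\varepsilon t+O(\delta)}$, and let $X'$ be given by Lemma 3. There are a gate with hubs $a,b$, a set $Z\subseteq\Sigma$, and a $Z$-class $Y$ of $X'$ such that $U=\{\phi(a),\phi(b):\phi\in Y\}$ is rich.*

*Proof.* Let $q=\sqrt N$ and choose $\phi$ uniformly from $X'$. Write $f(B\mid Z)$ for the Shannon entropy of $\phi|_B$ given $\phi|_Z$, with logarithms to base $q$. We use three facts.

First, if $W$ forces every vertex of $W'$, lightness gives
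$$f(W'\mid W)\le\eta,\qquad\text{where }\eta=|V(F)|\log_q\Delta=O(\delta). \tag{6}$$

Second, by Lemma 3, every value of $\phi|_B$ has probability $q^{-f(B)\pm O(\delta)}$. Apply this to $B\cup Z$ and to $Z$. It follows that the members of any $Z$-class have $q^{f(B\mid Z)\pm O(\delta)}$ distinct restrictions to $B$.

Third, (2), (6) and the size of $X'$ give
$$f(\Sigma_0)\ge t-O(\delta),\qquad f(Z)\le t-2\varepsilon t+O(\delta)\quad\text{for all }Z\subseteq\Sigma\text{ with }|Z|\le t. \tag{7}$$

Suppose that none of the sets $U$ in the statement is rich.

*One gate increases entropy.* Let $Z\subseteq\Sigma$ and $\rho=\rho_j\le1-\varepsilon/4$. Consider a gate $(x,y,z;w)$ with $f(x,y,z\mid Z)\ge3\rho$. We claim that one of its four terminals has entropy greater than $\rho+\gamma/2$ given $Z$.

Otherwise, (1) and (6) give
$$f(a\mid Z),\ f(b\mid Z)\le2\rho+\gamma+\eta,\qquad f(a,b\mid Z)\ge3\rho-\eta.$$
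Take any $Z$-class. Its set $U$ has at most $2q^{2\rho+\gamma+O(\delta)}$ vertices. Each pair $(\phi(a),\phi(b))$ is an edge of $G$, so $U$ spans at least $\frac12q^{3\rho-O(\delta)}$ edges. Thus $U$ is rich, a contradiction.

*The circuit produces a terminal of nearly full entropy.* Fix $Z\subseteq\Sigma$ with $|Z|\le t$. We claim that some terminal $x$ has $f(x\mid Z)>1-\varepsilon/4$.

Call a sequence $x_1,x_2,\dots$ of terminals a *$\rho$-chain* if $f(x_i\mid Z,x_1,\dots,x_{i-1})\ge\rho$ for every $i$. For $\rho>0$ its members are distinct.

By (7), $f(\Sigma_0\mid Z)\ge\varepsilon t$. Expand this entropy by the chain rule. Each of the $2t$ terms is at most $\log_qD\le2$. The terms below $\varepsilon/4$ sum to at most $\varepsilon t/2$. So at least $\varepsilon t/4\ge3^L$ terms are at least $\varepsilon/4$. Dropping conditioning cannot decrease entropy, so $\Sigma_0$ contains a $\rho_0$-chain of length $3^L$.

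Now suppose that $\Sigma_j$ contains a $\rho_j$-chain of length $3^{L-j}$ and that $\rho_j\le1-\varepsilon/4$. Then $j<L$, because $\rho_L\ge1$. Cut the chain into consecutive triples, and let $Z_i$ be the union of $Z$ and the first $i-1$ triples. The $i$th triple has entropy at least $3\rho_j$ given $Z_i$. By the first claim, its gate in layer $j+1$ has a terminal $x_i'$ with $f(x_i'\mid Z_i)>\rho_j+\gamma/2$.

The set $Z_i$ forces $x_1',\dots,x_{i-1}'$. Hence
$$f(x_i'\mid Z,x_1',\dots,x_{i-1}')\ge f(x_i'\mid Z_i,x_1',\dots,x_{i-1}')\ge f(x_i'\mid Z_i)-\eta\ge\rho_{j+1}.$$
So $\Sigma_{j+1}$ contains a $\rho_{j+1}$-chain of length $3^{L-j-1}$. Continue until $\rho_j>1-\varepsilon/4$. The first member of that chain proves the claim.

*Conclusion.* Start from $Z=\emptyset$ and apply the second claim $t$ times, each time adding the terminal found to $Z$. We get $|Z|=t$ and $f(Z)>t-\varepsilon t/4$. For small $\delta$ this contradicts (7). □

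**Theorem 4.** *For all $0<\varepsilon<1/4$ and $0<\gamma<1$ there are $r$ and $\delta_0>0$ with the following property. Suppose that matrix interdiction has a polynomial-time $O(n^{1/4-\varepsilon})$-approximation on 0/1 matrices with $r$ ones per column. Then, for every rational $0<\delta\le\delta_0$, a polynomial-time algorithm finds a rich set in every sufficiently large $\delta$-critical graph.*

*Proof.* Enumerate the polynomially many anchorings. Whenever $M$ has at least $s$ columns, run $\mathcal A$ and apply Lemma 3 to the retained columns $X$. Test all the sets $U$ described in Lemma 4.

For the anchoring of Lemma 2, inequality (3) gives
$$val(M|_X)\le N^{(1/4-\varepsilon)t+t/4+O(\delta)}=N^{t/2-\varepsilon t+O(\delta)}.$$
By Lemma 4, one of the tested sets is rich. □

## 4 Inapproximability Result

We now handle arbitrary D$k$S instances. Apply Theorem 4 with $\gamma=\varepsilon/48$, and fix a rational $\delta\le\min\{\delta_0,\varepsilon/64\}$. Put
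$$\sigma=\delta^2/5,\qquad\lambda=N^\sigma.$$
A nonempty vertex set $U$ is *dense* if $|U|\le K$ and $e(U)\ge\lambda|U|$. We need two elementary procedures.

**Shrinking.** Deleting a vertex of minimum degree does not decrease $e(U)/\binom{|U|}2$. So if $|U|>K$, we can find $K$ vertices of $U$ spanning at least $e(U)K^2/(2|U|^2)$ edges. In particular, we obtain a dense set from any nonempty $U$ with
$$e(U)\ge2\lambda|U|\max\{1,|U|/K\}. \tag{8}$$

**Testing a set $S$** (the local procedure of [5]). For each $j\le K$, take the $j$ vertices with the most neighbors in $S$. Add the $\min\{j,|S|\}$ vertices of $S$ with the most neighbors among them, and shrink.

Suppose that some $T$ of size $j$ has $e(S,T)\ge16\lambda\max\{|S|,j\}$. Then, before shrinking, our set has at most $2j$ vertices and at least $8\lambda j$ edges, so (8) holds. Consequently, if the test finds no dense set, then
$$e(S,T)<16\lambda\max\{|S|,|T|\}\qquad\text{whenever }1\le|T|\le K. \tag{9}$$

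**Lemma 5.** *Assume that $\mathcal A$ exists and $N$ is large. If some $K$ vertices of $G$ span at least $KN^{1/4-\sigma}$ edges, then a dense set can be found in polynomial time.*

*Proof.* We test polynomially many sets. We may assume that every test fails, so that (9) holds for each tested set.

First test the set $W$ of the $K$ vertices of highest degree. Averaging (9) over all $K$-sets $T$ shows that the average degree in $W$ is at most $16\lambda N/K$. Delete all edges meeting $W$, and work in the remaining graph from now on. Its maximum degree is at most $16\lambda N/K$.

By (9), the promised $K$-set has lost at most $16\lambda K$ edges. It therefore contains a subgraph $H$ of minimum degree at least $d_0=\frac12N^{1/4-\sigma}$. Write $K=N^\alpha$.

*Case 1: $|\alpha-1/2|\ge\delta$.* This case is the caterpillar algorithm of [5]. We include its analysis for completeness. We have $(N/K)^\alpha=K^{1-\alpha}\le N^{1/4-5\sigma}$, and hence
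$$d_0\ge256\lambda^2K^{1-\alpha}. \tag{10}$$
Start with $\beta_0=0$ and a singleton $S_0$. Then proceed as follows.

- If $\beta_i<\alpha$, set $S_{i+1}=\Gamma(S_i)$ and $\beta_{i+1}=\beta_i+1-\alpha$.
- Otherwise choose a vertex $c$, and set $S_{i+1}=S_i\cap\Gamma(c)$ and $\beta_{i+1}=\beta_i-\alpha$.

Enumerate all choices for $\lceil1/\sigma\rceil+1$ steps and test every set that arises. Write $h_i=|S_i\cap V(H)|$. We show that suitable choices maintain
$$h_i\ge\lambda^iK^{\beta_i},\qquad h_i/|S_i|\ge(K/N)^{\beta_i}. \tag{11}$$
This holds initially if $S_0\subseteq V(H)$.

In a step of the first kind, let $T=\Gamma_H(S_i\cap V(H))$. Then $e(S_i,T)\ge d_0h_i$, while $|S_i|\le h_iK^{1-\alpha}$ by (11). By (9) and (10),
$$h_{i+1}\ge|T|\ge\frac{d_0h_i}{16\lambda}\ge16\lambda K^{1-\alpha}h_i.$$
Since $|S_{i+1}|\le16\lambda(N/K)|S_i|$, both parts of (11) follow.

In a step of the second kind, sum over $c\in V(H)$. The resulting values of $h_{i+1}$ add up to at least $d_0h_i$. By (9), the values of $|S_{i+1}|$ add up to at most $16\lambda\max\{|S_i|,K\}$. So for some $c$,
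$$h_{i+1}\ge\frac{d_0h_i}{2K}+\frac{d_0h_i}{32\lambda\max\{|S_i|,K\}}\,|S_{i+1}|.$$
The first term gives the first part of (11). Since $\beta_i\ge\alpha$, we have $h_i/K\ge K^{\beta_i-1}\ge(K/N)^{\beta_i}$. The second term therefore gives
$$h_{i+1}/|S_{i+1}|\ge K^{1-\alpha}(K/N)^{\beta_i}=(K/N)^{\beta_{i+1}}.$$

After the last step, (11) says that $h_i>N$, which is impossible. So in this case some test succeeds.

*Case 2: $|\alpha-1/2|<\delta$.* We show that the graph is $\delta$-critical. Condition (C1) follows from the degree bound.

Replace $H$ by a nonempty subgraph of minimum degree at least $d$ with as few edges as possible. Each of its edges has an endpoint of degree exactly $d$, so (C2) holds.

For (C3), test all the sets $\Gamma(u)$ and $Y=\{v:\operatorname{codeg}(u,v)>\Delta'\}$, over all vertices $u$ and thresholds $\Delta'$. Fix $u\in V(H)$ and $N^{11\delta}\le\Delta'\le N^{1/4}$. Applying (9) to $S=\Gamma(u)$ shows that each $T\subseteq Y$ with $|T|\le K$ has $|T|\le16\lambda D/\Delta'$. This bound is less than $K$, so $|Y|\le16\lambda D/\Delta'$.

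Now apply (9) to $S=Y$ and $T=\Gamma_H(u)$. A two-step walk in $H$ from $u$ ends in $Y$ with probability at most
$$\frac{e(Y,\Gamma_H(u))}{d\deg_H(u)}\le\frac{16\lambda}{d}+\frac{256\lambda^2D}{\Delta'd^2}\le\frac{N^{10\delta}}{\Delta'}.$$
This is (C3).

Theorem 4 now supplies a rich set $U$. By (5),
$$\frac{e(U)}{|U|}\ge N^{\rho/2-2\gamma},\qquad\frac{e(U)K}{|U|^2}\ge N^{(1-\rho)/2-3\gamma-\delta}.$$
Since $\varepsilon/4\le\rho\le1-\varepsilon/4$, both quantities are at least $N^{3\varepsilon/64}\ge2\lambda$. Thus (8) holds, and shrinking $U$ gives a dense set. □

**Theorem 5.** *For every $0<\varepsilon<1/4$ there are an integer $r$ and a constant $\sigma>0$ with the following property. If matrix interdiction has a polynomial-time $O(n^{1/4-\varepsilon})$-approximation on 0/1 matrices with $r$ ones per column, then D$k$S has a randomized polynomial-time $O(N^{1/4-\sigma})$-approximation on all graphs.*

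*Proof.* Small graphs are solved by enumeration. Let $E_0=KN^{1/4-\sigma}$, and let $\mathrm{OPT}$ be the D$k$S optimum. If $\mathrm{OPT}<4E_0$, the endpoints of $\lfloor K/2\rfloor$ edges, or of all edges if there are fewer, give the required ratio.

Otherwise, try each $p\in\{1,1/2,1/4,\dots\}$ with $p\ge N^{-2}$. One of these satisfies $4E_0\le p\,\mathrm{OPT}<8E_0$. Form $G'$ by keeping each edge independently with probability $p$. With probability $1-o(1)$, the following both hold.

1. An optimal set spans at least $2E_0$ edges of $G'$.
2. Every $K$-set spanning at least $\lambda K/8$ edges of $G'$ spans at least $\lambda K/(48p)$ edges of $G$.

The first is a Chernoff bound. For the second, a binomial variable with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$, and $N^K2^{-\lambda K/8}=o(1)$.

Repeatedly apply Lemma 5 to $G'$ and delete the edges spanned by the dense set found. Stop when the sets found cover at least $K$ vertices, or when at least $E_0$ edges have been deleted. By the first property, Lemma 5 applies until we stop.

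The union of the sets found has at most $2K$ vertices and spans at least $\lambda K$ edges of $G'$. Shrink or pad it to $K$ vertices, keeping at least $\lambda K/8$ edges. By the second property, the number of edges it spans in $G$ is at least
$$\frac{\lambda K}{48p}\ge\frac{\mathrm{OPT}}{384\,N^{1/4-2\sigma}}.$$
Return the best of all candidate solutions. □

Theorem 5 also covers the planted problem of [5, Section 1.1]. There one must distinguish $G(N,N^{-1/2})$ from the same graph with a planted $G(\sqrt N,N^{-1/4-\xi})$. In the first graph, with high probability, every $\sqrt N$ vertices span $O(\sqrt N\log N)$ edges. In the second, the planted set spans $\Theta(N^{3/4-\xi})$ edges. So $\mathcal A$ would solve this problem for every $0<\xi<\sigma$.

## 5 Approximation Algorithm

For the matching upper bound we use two known results.

- Keeping the $n-k$ columns with the smallest sums is an $(n-k)$-approximation for nonnegative matrices [11, Theorem 8].
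- For every fixed $\varepsilon>0$, Minimum $k$-Union on $n$ sets has a polynomial-time $O(n^{1/4+\varepsilon})$-approximation [8, Theorem 1.6 of the original version]. For sets of unrestricted size, the corrected proof is in the revised arXiv version.

A standard rounding step combines them.

**ALGORITHM ROUND**$(M,k)$

1. Compute the greedy solution and its value $g$. If $g=0$, output it.
2. Discard every column with an entry greater than $g$, and set $u=g/(mn)$.
3. Represent each remaining column $j$ by the set of integer pairs $(i,\ell)$ with $1\le\ell\le M_{i,j}/u$.
4. Use the algorithm of [8] to choose $n-k$ of these sets, and retain their columns.

**Theorem 6.** *For every $\varepsilon>0$, matrix interdiction on nonnegative matrices has a polynomial-time $O(n^{1/4+\varepsilon})$-approximation. If D$k$S has no randomized polynomial-time $O(N^{1/4-\sigma})$-approximation for any $\sigma>0$, then for no $\varepsilon>0$ does matrix interdiction have a polynomial-time $O(n^{1/4-\varepsilon})$-approximation.*

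*Proof.* Let $v^*$ be the optimum, so that $v^*\le g\le nv^*$. Step 2 discards no column of an optimal solution. The ground set in Step 3 has at most $m^2n$ elements. If the sets of the columns in $J$ have a union of size $y$, then
$$uy\le val(M|_J)\le uy+mu\le uy+v^*.$$
This proves the upper bound. The lower bound is Theorem 5. □

## 6 Conclusion

Any polynomial improvement on $n^{1/4}$ for matrix interdiction, Minimum $k$-Union or single-border network interdiction would give a polynomial improvement on $N^{1/4}$ for Densest $k$-Subgraph. The lower bound is conditional: we have not shown that the threshold is NP-hard. The saving $\sigma$ given by our circuit is doubly exponentially small in $1/\varepsilon$, and a smaller circuit would improve it. We also leave open the converse, whether beating $N^{1/4}$ for Densest $k$-Subgraph would beat $n^{1/4}$ for matrix interdiction.
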